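# Synchronization as weight decay: weakly coupled networks from independent initializations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent agents that start from independent initializations and are coupled through their mean, at gains too small for contraction arguments to apply. Our main setting is a convex loss of a factorized $d\times d$ matrix, which covers two-layer networks with linear or quadratic activations. We prove that every positive gain synchronizes any number of agents at a global minimizer, along almost every bounded trajectory, once the width exceeds $d$. This condition is sharp. We then identify what the agents agree on. At large width, synchronizing $p$ agents is exactly equivalent to training one network with a logistic weight decay schedule of total mass $\frac12\log p$. As a consequence, many weakly coupled agents converge to a solution of nearly minimal nuclear norm. This holds for every consistent system of linear measurements, from any initialization scale, and without a regularizer. The corresponding conjecture for a single network is false even for vanishing initialization, and we show that the result can also fail under strong coupling. Partial extensions cover nonlinear two-layer networks with noise and deep networks with odd activations.

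## 1 Introduction

Many methods for parallel training run $p$ copies of stochastic gradient descent (SGD) and pull them toward a common signal. Elastic Averaging SGD (EASGD) is a standard example (Zhang et al., 2015). Boffi and Slotine (2020) related such methods to quorum sensing and introduced Quorum SGD (QSGD), in which the common signal is the mean of the agents. They proved that the agents synchronize when the gain $k$ exceeds the largest negative curvature $\bar\lambda$ of the loss, and that synchronization averages out gradient noise.

Their experiments on neural networks produced three observations that this theory leaves open. First, independently initialized agents reach agreement at small gains, although the symmetries of a network had been expected to prevent this. Second, test accuracy improves with $p$, and does so most when the initializations are independent. Third, the best gains are the smallest ones that still produce agreement. This raises two questions: why does weak coupling synchronize overparameterized networks, and which of the many minimizers does it select?

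We answer both questions for factorized models. One column beyond a square factorization removes every obstruction to synchronization, for all $k>0$ and all $p$. Moreover, while wide, independently initialized networks synchronize, each computes the same function as a single network trained with weight decay
$$\frac{k}{1+e^{2kt}/(p-1)}.$$
The number of agents fixes the total amount of decay, and the gain fixes how gently it is applied. Our main result, Thm. 5.1, is that for small $k$ and large $p$ the agents converge to an interpolant of nearly minimal norm. In particular, they recover low-rank matrices whenever nuclear norm minimization does.

Gunasekar et al. (2017) conjectured that gradient flow on a single factorization minimizes the nuclear norm as the initialization vanishes. Li et al. (2021) refuted this. The standard recovery guarantees for a single unregularized, overparameterized factorization require a small initialization and restricted isometry (Li et al., 2018; Stöger and Soltanolkotabi, 2021). Explicit weight decay is known to move a network out of the kernel regime (Lyu et al., 2024), and its effect can persist after it is switched off (Jacobs et al., 2025). Here the decay is produced by the coupling. That averaging independent initializations shrinks them has been noted as an obstacle in decentralized learning (Badie-Modiri et al., 2024), and is the limit $k\to\infty$ of our formula. Other explanations of the benefits of loose synchronization rest on a drift toward flat minima (Gu et al., 2023; Wang and Johansson, 2026). The mechanism below needs neither gradient noise nor heterogeneous data.

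The closest synchronization results concern agents confined to a Stiefel manifold, on arbitrary connected graphs (Markdahl et al., 2020; McRae and Boumal, 2024), and distributed matrix approximation in which only one factor is coupled (Zhu et al., 2019). We treat all-to-all coupling, but allow any convex loss and couple all parameters.

Sec. 2 introduces the model and two perturbation lemmas. Sec. 3 proves synchronization at arbitrary gain, and Sec. 4 derives the equivalence with weight decay. Sec. 5 determines the limit of the dynamics, and Sec. 6 concludes.

## 2 Mathematical preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and a superscript $\bullet$ denotes the mean over agents. Constants $C$ and $c$ may change from line to line.

### 2.1 QSGD in continuous time

For a loss $f\ge0$ and $p\ge2$ agents, QSGD is modeled by
$$\dot x^i=-\nabla f(x^i)+k(x^\bullet-x^i),\qquad i=1,\dots,p,\tag{1}$$
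plus a noise term that vanishes with the learning rate. Except in Sec. 3.2, we study (1) itself. It is the gradient flow of
$$E=\sum_i f(x^i)+\frac k2\sum_i\|x^i-x^\bullet\|^2,$$
so its solutions exist for all $t\ge0$. We write $f_k(x)=f(x)+\frac k2\|x\|^2$ for the loss with weight decay $k$.

**Lemma 2.1.** *Let $(x^i)$ solve (1).*

*(a) Let $(\hat x^i)$ solve (1) with an additional force of norm at most $e(t)$ on each agent. If $\nabla^2f\succeq-\bar\lambda(t)I$ on every segment $[x^i,\hat x^i]$, then $\Delta=\max_i\|x^i-\hat x^i\|$ satisfies $\dot\Delta\le\bar\lambda\Delta+e$ almost everywhere.*

*(b) If $\nabla^2f\succeq-\bar\lambda I$ on $[x^i,x^j]$, then $\frac{d}{dt}\|x^i-x^j\|\le-(k-\bar\lambda)\|x^i-x^j\|$.*

*Proof.* Put $\delta^i=x^i-\hat x^i$. At an index attaining the maximum, $\langle\delta^i,\delta^\bullet-\delta^i\rangle\le0$, so the coupling does not increase $\Delta$. The gradient term contributes at most $\bar\lambda\Delta$. In (b), which is the argument of Boffi and Slotine (2020, Thm. 3.1), the mean cancels on subtracting the two equations. ∎

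### 2.2 Factorized models

A factorized model of width $m\ge d$ has parameters $U\in\mathbb R^{d\times m}$ and loss
$$f(U)=\tfrac12\phi(UU^T),$$
where $\phi$ is a function on symmetric $d\times d$ matrices. Networks with quadratic activations, $\xi\mapsto\|U^T\xi\|^2$, have this form. So do two-layer linear networks $M=AB^T$: if $U$ stacks $A$ on $B$, then $M$ is a block of $UU^T$. Stacking more factors covers any architecture whose trainable matrices are products with inner dimension $m$.

With $X=UU^T$ and $G=\nabla\phi(X)$,
$$\nabla f(U)=GU,\qquad \nabla^2f(U)[D,D]=\langle D,GD\rangle+\tfrac12\nabla^2\phi(X)[\dot X,\dot X],\tag{2}$$
where $\dot X=DU^T+UD^T$. By the chain rule, the first three derivatives of $f$ are bounded on each ball $\|U\|\le R$ by constants independent of $m$.

For $k\ge0$, every minimizer of $\phi+k\operatorname{tr}$ over the positive semidefinite cone satisfies
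$$G+kI\succeq0,\qquad (G+kI)X=0.\tag{3}$$
For convex $\phi$, these conditions are also sufficient.

### 2.3 Assumptions

**Assumption 2.1.** The function $\phi$ is real analytic. Its minimum over the positive semidefinite cone is attained and equals zero.

**Assumption 2.2.** The function $\phi$ is convex.

Assumption 2.1 is in force for all factorized models below, and Assumption 2.2 is invoked where needed. Both hold for least squares with any linear measurements, after subtracting a constant. We denote the least squared norm of a minimizer by
$$\nu=\min\{\|U\|^2:f(U)=0\}=\min\{\operatorname{tr}X:X\succeq0,\ \phi(X)=0\}.$$

### 2.4 Background on analytic gradient flows

Bounded trajectories of an analytic gradient flow converge to critical points (Łojasiewicz, 1984). The initial conditions that converge to a critical point with a negative Hessian eigenvalue form a null set, even when critical points are not isolated (Bah et al., 2022).

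By the Łojasiewicz inequality and compactness, for every $R$ there are $a\in(0,\frac12]$ and $c,c_0>0$ such that
$$\|\nabla f(U)\|\ge c\,f(U)^{1-a}\quad\text{whenever }\|U\|\le R+1,\ f(U)\le c_0.\tag{4}$$
Every quantity in (4) depends only on $UU^T$, so the constants for width $d$ work at every width. The next lemma is a quantitative form of a standard argument for perturbed flows (cf. Huang and Takáč, 2001).

**Lemma 2.2.** *For every $R$ there are $C,\omega_0>0$, independent of $m$, with the following property. Suppose that $\dot U=-\nabla f(U)+e(t)$ on $[0,T)$, that $\|U(0)\|\le R$, and that $\|e(t)\|\le\delta e^{-\gamma t}$ with $0<\gamma\le1$. If $\omega:=f(U(0))+\delta^2/\gamma^3\le\omega_0$, then*
$$\int_0^T\|\dot U\|\,dt\le C\omega^a.$$
*If $T=\infty$, then $U$ converges to a zero of $f$.*

*Proof.* We argue up to the first exit from the ball of radius $R+1$. Put $g(t)=\frac{\delta^2}{2\gamma}e^{-2\gamma t}$ and $H=f(U)+g$. Then $\dot H\le-\frac12\|\nabla f\|^2$, so $H\le\omega$. Take $\omega_0\le\min(c_0,1)$.

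At times when $f>g$, (4) gives $\|\nabla f\|\ge c(H/2)^{1-a}$, and hence $\|\nabla f\|\le-C\frac d{dt}H^a$. These times contribute at most $C\omega^a$ to $\int\|\nabla f\|$.

At the other times $\|\nabla f\|\le C\sqrt f\le C\sqrt g$, because $f$ is nonnegative with a locally Lipschitz gradient. Both $\int\sqrt g$ and $\int\|e\|$ are at most $\sqrt\omega\le\omega^a$.

This proves the length bound, and for small $\omega_0$ no exit occurs. If $T=\infty$, the limit is critical and has $f\le c_0$, so $f=0$ there by (4). ∎

## 3 Synchronization below the contraction threshold

### 3.1 A sharp condition on the width

By (2), the condition $k>\bar\lambda$ requires at least $k>-\lambda_{\min}(\nabla\phi(0))$. We now show that width can replace gain.

**Theorem 3.1** (Synchronization at every gain). *Let $\phi$ be convex, $m\ge d+1$, $k>0$ and $p\ge2$. At every critical point of $E$ with positive semidefinite Hessian, the agents coincide and minimize $f$. Consequently, for almost every initial condition, the trajectory of (1) converges to a synchronized global minimizer if it is bounded. All trajectories are bounded if $f$ has bounded sublevel sets.*

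*Proof.* Write $X_i=U^i(U^i)^T$, $G_i=\nabla\phi(X_i)$ and $S_i=G_i+kI$. Criticality means that $S_iU^i=kU^\bullet$ for all $i$.

Since $m>d$, there is a unit vector $z$ with $U^iz=0$. As in the rank deficiency argument of Journée et al. (2010), perturb agent $i$ alone in the direction $vz^T$. Then $\dot X=0$ in (2), and the Hessian of $E$ in this direction is
$$v^TG_iv+k(1-1/p)\|v\|^2.$$
This is nonnegative for all $v$, so $S_i\succeq(k/p)I$.

Let $D=U^i-U^j$. Since $S_iU^i=S_jU^j$,
$$\langle D,S_iD\rangle=\langle S_i,X_i\rangle-2\langle S_j,X_j\rangle+\langle S_i,X_j\rangle.$$
Adding the same identity with $i$ and $j$ exchanged, and using convexity, gives
$$\frac{2k}{p}\|D\|^2\le\langle D,(S_i+S_j)D\rangle=-\langle G_i-G_j,X_i-X_j\rangle\le0.$$
Thus all agents equal some $U$, and $GU=0$. Perturbing all of them by the same $vz^T$ gives $G\succeq0$. By (3), $U$ minimizes $f$.

The statements about trajectories follow from Sec. 2.4 and the monotonicity of $E$. ∎

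*Remark 3.1.* The theorem also holds for EASGD, the gradient flow of $\sum_if(U^i)+\frac k2\sum_i\|U^i-\tilde U\|^2$. Its critical points lie in the subspace $\tilde U=U^\bullet$, on which this energy equals $E$.

With one column fewer, symmetry does prevent synchronization.

**Proposition 3.1.** *Let $m=d$ and $\phi(X)=\frac12\|X-I\|^2$, and give the agents i.i.d. centered Gaussian entries. As $k\to0$, the probability that they synchronize is at most $2^{1-p}+o(1)$.*

*Proof.* With probability $1-2^{1-p}$, two initial determinants have opposite signs. Fix such an initial condition with all agents invertible. At $k=0$, each agent converges to its orthogonal polar factor. By continuous dependence, for all small $k$ there is a time at which $E<\frac14$ and the signs are unchanged.

Since $f(U)\ge\frac14(1-\sigma_{\min}(U)^2)^2$, the smallest singular values are bounded away from zero from then on. Agents with opposite signs therefore stay a positive distance apart. Fatou's lemma completes the proof. ∎

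### 3.2 Extension to nonlinear networks with noise

A related statement holds for infinitely wide two-layer networks with general activations. Let $\psi(\theta)\in\mathbb R^N$ list the outputs on the training set of a neuron with parameters $\theta\in\mathbb R^n$. Assume that $\psi$ and all its derivatives are bounded.

The coupling ties together the $p$ neurons that have the same index. In the mean-field scaling, with square loss, isotropic noise of temperature $\tau$ and a small confining term, such a tuple obeys
$$d\theta^i=\Big[-\nabla\psi(\theta^i)^T\big(\mathbb E\psi(\theta^i)-y\big)+k(\theta^\bullet-\theta^i)-\frac\tau p\theta^i\Big]dt+\sqrt{2\tau}\,dW^i.\tag{5}$$

We use the following result of Chizat (2022) and Nitanda et al. (2022). Let $\Psi$ be bounded with bounded derivatives, let $\pi$ be a nondegenerate Gaussian, and set
$$\mathcal F(\rho)=\tfrac12\Big\|\int\Psi\,d\rho\Big\|^2+\tau\,\mathrm{KL}(\rho\,\|\,\pi).$$
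Along the mean-field Langevin dynamics of $\mathcal F$ started from a nondegenerate Gaussian, $\mathcal F(\rho_t)\to\min\mathcal F$.

**Proposition 3.2.** *Suppose that $y=\int\psi\,d\mu$ for a probability measure with $K=\mathrm{KL}(\mu\,\|\,\mathcal N(0,I))<\infty$. Start (5) from independent nondegenerate Gaussians. For every $k,\tau>0$,*
$$\limsup_{t\to\infty}\mathbb E\sum_i\|\theta^i-\theta^\bullet\|^2\le\frac\tau k\Big(\sqrt{(p-1)n}+\sqrt{2K+Cp\tau/k^2}\Big)^2,$$
*where $C$ depends only on $\psi$.*

*Proof.* Regard the tuple as one particle. Then (5) is the dynamics above, with $\Psi=(\psi(\theta^i)-y)_{i\le p}$ and
$$\pi\propto\exp\Big(-\tfrac12\|\theta^\bullet\|^2-\tfrac12\big(\tfrac k\tau+\tfrac1p\big)\sum_i\|\theta^i-\theta^\bullet\|^2\Big).$$
Under $\pi$, the deviations from the mean are independent of $\theta^\bullet$ and have variance at most $\tau/k$ in each of $(p-1)n$ directions.

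Replace the law of $\theta^\bullet$ by $\mu$, keeping the deviations. The resulting measure has relative entropy $K$, and Taylor's theorem gives $\|\mathbb E\psi(\theta^i)-y\|\le C\tau/k$. Hence
$$\limsup_{t\to\infty}\mathrm{KL}(\rho_t\,\|\,\pi)\le\tau^{-1}\min\mathcal F\le K+Cp\tau/k^2.$$
By Talagrand's (1996) inequality, the laws of the deviations under $\rho_t$ and $\pi$ are at squared Wasserstein distance at most $(2\tau/k)\,\mathrm{KL}(\rho_t\,\|\,\pi)$. The triangle inequality gives the claim. ∎

The contraction bound of Boffi and Slotine (2020, Lemma 3.1) would read $(p-1)n\tau/(k-\bar\lambda)$ here. For large $p$ and $\tau\ll k^2$, Prop. 3.2 recovers it with $\bar\lambda$ replaced by zero.

## 4 Synchronization as weight decay

### 4.1 An exact equivalence

If the entries of the $U^i(0)$ are independent $\mathcal N(0,\alpha^2/m)$ variables, then $U^i(0)U^j(0)^T\to\alpha^2\delta_{ij}I$ as $m\to\infty$. We first solve the case in which this relation is exact. Define
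$$w(s)=\frac{k}{1+e^{2ks}},\qquad t_p=\frac{\log(p-1)}{2k},$$
and let $Y_p(t)\in\mathbb R^{d\times d}$ solve
$$\dot Y_p=-\nabla f(Y_p)-w(t-t_p)Y_p,\qquad Y_p(0)=\alpha I.\tag{6}$$
This is a single network with a decreasing weight decay. The solution is global, because $f(Y_p)+\frac w2\|Y_p\|^2$ is nonincreasing.

**Theorem 4.1** (Coupling is weight decay). *Let $U^i(0)=\alpha O^i$ with $O^i(O^j)^T=\delta_{ij}I$. For any $\phi$, convex or not, the solution of (1) is $U^i(t)=Y_p(t)Q^i(t)$, where the $Q^i$ have orthonormal rows and*
$$\|Q^i(t)-Q^j(t)\|^2\le4d\,e^{-2k(t-t_p)}.\tag{7}$$
*In particular, every agent has $U^i(U^i)^T=Y_pY_p^T$ at all times. The total weight decay is $\int_0^\infty w(t-t_p)\,dt=\frac12\log p$.*

*Proof.* Let $V^i=O^\bullet+e^{-kt}(O^i-O^\bullet)$, so that $\dot V^i=k(V^\bullet-V^i)$. We have $O^\bullet(O^\bullet)^T=I/p$ and $(O^i-O^\bullet)(O^\bullet)^T=0$. Therefore
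$$V^i(V^i)^T=h(t)I,\qquad h(t)=\frac1p+\Big(1-\frac1p\Big)e^{-2kt},\qquad-\frac{\dot h}{2h}=w(t-t_p).$$
Put $Q^i=V^i/\sqrt h$. Its rows are orthonormal, and $\dot Q^i=k(Q^\bullet-Q^i)+wQ^i$. The matrices $U^i=Y_pQ^i$ all have the same $G=\nabla\phi(Y_pY_p^T)$, so
$$\dot U^i=-(G+wI)U^i+k(U^\bullet-U^i)+wU^i,$$
which is (1). Finally, $\|Q^i-Q^j\|^2\le2d\,e^{-2kt}/h$ and $h\ge1/p$ give (7), and the total decay is $-\frac12\log h(\infty)$. ∎

### 4.2 Discussion

Independent initializations nearly cancel in the mean, so attraction to the mean is at first attraction to the origin. The component common to all agents has relative size $p^{-1/2}$ and feels no such pull. It takes over at time $t_p$, and the decay then switches itself off.

The theorem separates the roles of the three design choices. A shared initialization produces no decay, because the coupling in (1) then vanishes identically. The number of agents sets the total decay. The gain sets its timing: as $k\to\infty$, all of it is spent at $t=0$, where it merely replaces $\alpha$ by $\alpha/\sqrt p$.

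*Remark 4.1.* The equivalence extends to the coupling $-k\sum_j\mathcal L_{ij}U^j$, where $\mathcal L$ is the Laplacian of a connected vertex-transitive graph. Take $V^i=\sum_j(e^{-kt\mathcal L})_{ij}O^j$, so that $h(t)=p^{-1}\operatorname{tr}e^{-2kt\mathcal L}$. The schedule $-\dot h/2h$ depends on the graph, but its total is always $\frac12\log p$.

### 4.3 Extension to general architectures

The first part of the schedule requires only symmetry.

**Proposition 4.1.** *Let $f\ge0$ be a $C^2$ function on $\mathbb R^n$, invariant under a group of orthogonal maps with no common nonzero fixed vector. Let the $x^i(0)$ be i.i.d. from an invariant law of compact support, and let $y^i$ be the gradient flow of $f_k$ from $x^i(0)$. Choose $\bar\lambda,\rho,T_0>0$ so that, after time $T_0$, $\nabla^2f\succeq-\bar\lambda I$ within distance $\rho$ of every such trajectory. Then for each $\delta\in(0,1)$,*
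$$\max_i\ \sup_{t\le(1-\delta)\log p/(2\bar\lambda)}\|x^i(t)-y^i(t)\|\to0$$
*in probability as $p\to\infty$.*

*Proof.* The $y^i$ stay in a fixed ball, so suitable constants exist. The vector $\mathbb Ey^i(t)$ is fixed by the group and hence is zero. Thus $\mathbb E\|y^\bullet(t)\|\le C/\sqrt p$.

The $y^i$ solve (1) with the additional force $-ky^\bullet$. By Lemma 2.1(a), while $\Delta\le\rho$,
$$\Delta(t)\le C\int_0^te^{\bar\lambda(t-u)}\|y^\bullet(u)\|\,du.$$
The right side is nondecreasing in $t$, and its expectation at the final time is at most $Cp^{-\delta/2}$. Markov's inequality concludes the proof. ∎

This covers fully connected networks of any depth with a smooth odd activation and no output bias, where the group flips the signs of hidden units. If the $y^i$ approach local minimizers of $f_k$ uniformly, any $\bar\lambda>k$ is admissible. The decay then lasts for time at least $(1-o(1))t_p$, as in Thm. 4.1.

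## 5 Convergence analysis

We now determine the final consensus. The difficulty is that the regularizer disappears while the agents merge, and merging moves them a distance of order one however small $k$ is. We show that the function they have learned survives, with no nondegeneracy assumption on the minimizers. Throughout this section, $\phi$ is convex and $\alpha>0$.

### 5.1 The decay phase

Let $Y(t)\in\mathbb R^{d\times d}$ be the gradient flow of $f_k$ from $\alpha I$. The following is a matrix version of the escape argument of Chizat and Bach (2018).

**Lemma 5.1.** *For every $k>0$, $Y(t)$ converges to a global minimizer $Y_*$ of $f_k$.*

*Proof.* The trajectory is bounded, so it converges. We have $\dot Y=-S(t)Y$ with $S=G+kI$. Hence $Y(t)$ is invertible, and $S(t)\to S_*$ with $S_*Y_*=0$. By (3), it suffices to show that $S_*\succeq0$.

Suppose not. Let $P$ project onto the negative eigenspace of $S_*$, and let all its negative eigenvalues be at most $-\mu<0$. Choose $t_0$ so that $\|S(t)-S_*\|\le\mu/4$ for $t\ge t_0$. Choose $v$ so that $u(t)=Y(t)v$ is a nonzero vector in the range of $P$ at time $t_0$. While $q=\|Pu\|^2-\|(I-P)u\|^2$ is positive,
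$$\dot q\ge2\mu\|Pu\|^2-\frac\mu2\|u\|^2\ge\mu q.$$
Thus $q\to\infty$, which contradicts boundedness. ∎

Global minimizers of $f_k$ have norm at most $\sqrt\nu$ and satisfy $\nabla^2f\succeq-kI$. We can therefore fix $\rho\in(0,1]$ such that, at every width,
$$\nabla^2f\succeq-\tfrac32kI\quad\text{within distance }3\rho\text{ of every global minimizer of }f_k.\tag{8}$$
Fix also $T_0$ such that $\|Y(t)-Y_*\|\le\rho$ for $t\ge T_0$.

### 5.2 The release phase

In the shifted time $s=t-t_p$, equation (6) no longer depends on $p$:
$$\dot Z=-\nabla f(Z)-w(s)Z.\tag{9}$$

**Lemma 5.2.** *As $p\to\infty$, $Y_p(t_p+s)$ converges locally uniformly to a solution $Z(s)$ of (9) on $\mathbb R$, with $Z(-\infty)=Y_*$ and $\ker Y_*\subseteq\ker Z(s)$. Moreover, there is $s_0$ independent of $p$ such that*
$$\|Y_p(t)-Y(t)\|\le\rho\quad\text{for }0\le t\le t_p+s_0.\tag{10}$$

*Proof.* Write (6) as $\dot Y_p=-\nabla f_k(Y_p)+(k-w)Y_p$, and note that $k-w(t-t_p)\le ke^{2k(t-t_p)}$. While $\Delta=\|Y_p-Y\|\le\rho$,
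$$\dot\Delta\le\kappa(t)\Delta+Ce^{2k(t-t_p)}.$$
Here $\kappa$ is bounded on $[0,T_0]$, and $\kappa=k/2$ afterward by (8). Hence $\Delta(t)\le C_1e^{2k(t-t_p)}$. Choosing $s_0$ with $C_1e^{2ks_0}<\rho$ proves (10).

Let $s'<s\le s_0$. For large $p$, the shifted trajectories lie within $2\rho$ of $Y_*$ on $[s',s]$. There, solutions of (9) separate at rate at most $\frac32k$. Thus
$$\limsup_{p,p'\to\infty}\|Y_p(t_p+s)-Y_{p'}(t_{p'}+s)\|\le2C_1e^{2ks'}e^{\frac32k(s-s')},$$
and the right side vanishes as $s'\to-\infty$. The limit $Z(s)$ therefore exists and satisfies $\|Z(s)-Y_*\|\le C_1e^{2ks}$. Continuous dependence makes the convergence locally uniform on all of $\mathbb R$.

If $Y_*v=0$, then $\|Z(s')v\|\le Ce^{2ks'}$. Also $\frac d{ds}Zv=-(G+wI)Zv$, and $G\succeq-\frac32kI$ for sufficiently negative $s$ by (3) and continuity. Letting $s'\to-\infty$ again gives $Zv=0$. ∎

Along (9), the derivative of $f(Z)+\frac w2\|Z\|^2$ is $-\|\dot Z\|^2+\frac{\dot w}2\|Z\|^2$, and $\dot w<0$. Consequently,
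$$f(Z(s))+\int_{-\infty}^s\|\dot Z\|^2\le f_k(Y_*)\le k\nu/2.\tag{11}$$
The release lasts a time of order $1/k$, so (11) still allows a displacement of order one. The next lemma gains the power of $k$ needed to exclude this.

**Lemma 5.3.** *There are $k_0,C,\beta>0$, depending only on $\phi$, such that for $k\le k_0$ the trajectory $Z$ converges to a zero $Z_\infty$ of $f$ with $\|Z_\infty\|^2\le\nu+Ck^\beta$.*

*Proof.* We use Lemma 2.2 with $R=\sqrt\nu+1$. If $\|Z(s)\|^2<\nu$, then (11) and that lemma with $e=0$ give a zero of $f$ within $Ck^a$ of $Z(s)$. Every zero has norm at least $\sqrt\nu$. Hence
$$\nu-\|Z(s)\|^2\le Ck^a\quad\text{for all }s.\tag{12}$$

Consider the shifted energy
$$J(s)=f(Z)+\frac{w(s)}2\big(\|Z\|^2-\nu\big).$$
We have $J(-\infty)\le0$, and $J\ge-Ck^{1+a}$ by (12). Since $\int_{\mathbb R}|\dot w|=k$,
$$J(s)+\int_{-\infty}^s\|\dot Z\|^2=J(-\infty)+\frac12\int_{-\infty}^s|\dot w|\big(\nu-\|Z\|^2\big)\le Ck^{1+a}.$$
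Taking $s=0$, where $w=k/2$, and then letting $s\to\infty$, we obtain
$$\|Z(0)\|^2\le\nu+Ck^a,\qquad\int_{\mathbb R}\|\dot Z\|^2\le Ck^{1+a}.$$

Put $s_1=k^{-1}\log(1/k)$. By Cauchy–Schwarz,
$$\|Z(s_1)-Z(0)\|\le C\sqrt{k^a\log(1/k)}.$$
In particular, $\|Z(s_1)\|\le R$ for small $k$.

For $s\ge s_1$ we have $w(s)\le k^3e^{-k(s-s_1)}$. While $\|Z\|\le R+1$, Lemma 2.2 applies with $e=-wZ$, $\delta=(R+1)k^3$, $\gamma=k$ and $\omega\le Ck$. The remaining length is thus at most $Ck^a$. So $Z$ never leaves that ball, and it converges to a zero of $f$. The claim follows with $\beta=a/3$. ∎

### 5.3 Convergence from independent initializations

We return to agents whose entries are independent $\mathcal N(0,\alpha^2/m)$ variables.

**Lemma 5.4.** *Fix any $k>0$ for which $Z$ converges to a zero $Z_\infty$ of $f$. For every $\varepsilon>0$ there is $p_0$ such that the following holds for $p\ge p_0$ and $m\ge p^3$. With probability at least $1-2e^{-pd/2}$, all agents converge to a common zero $U_\infty$ of $f$, and*
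$$\|U_\infty U_\infty^T-Z_\infty Z_\infty^T\|\le\varepsilon.$$

*Proof.* Stack the initial conditions into a $pd\times m$ matrix. With the stated probability, all its singular values lie within $2\alpha\sqrt{pd/m}$ of $\alpha$ (Davidson and Szarek, 2001). On this event, the blocks $O^i$ of its polar factor satisfy $O^i(O^j)^T=\delta_{ij}I$ and
$$\|U^i(0)-\alpha O^i\|\le2\alpha d/p.$$
Let $\hat U^i=Y_pQ^i$ be the solution given by Thm. 4.1, and put $\Delta=\max_i\|U^i-\hat U^i\|$.

Fix $s\ge s_0$, set $t_1=t_p+s$, and apply Lemma 2.1(a) while $\Delta\le\rho$. On $[0,T_0]$ and on $[t_p+s_0,t_1]$, both the growth rate and the duration are bounded independently of $p$ and $m$. Between these intervals, (10) places $\hat U^i$ within $2\rho$ of $Y_*Q^i$, which is a global minimizer of $f_k$. By (8), the growth rate there is at most $\frac32k$. Therefore
$$\sup_{t\le t_1}\Delta(t)\le C_s\,p^{-1}e^{\frac32kt_p}\le C_s\,p^{-1/4}.$$
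For large $p$ this is less than $\rho$, which justifies the estimate on the whole interval.

The point $U^\circ=Z_\infty Q^1(t_1)$ is a zero of $f$. By (7),
$$\|U^i(t_1)-U^\circ\|\le\Delta(t_1)+\|Y_p(t_1)-Z_\infty\|+2\sqrt d\,\|Z_\infty\|e^{-ks}.$$
Given $\zeta>0$, this is at most $\zeta$ for every $i$ if we take first $s$ and then $p$ large.

Choose $r>0$, independent of $p$ and $m$, so that $\nabla^2f\succeq-\frac k2I$ on the ball of radius $r$ around $U^\circ$. While all agents remain in this ball, Lemma 2.1(b) gives
$$\|U^i(t)-U^j(t)\|\le2\zeta e^{-k(t-t_1)/2}.$$
Each agent then satisfies Lemma 2.2 with $e=k(U^\bullet-U^i)$, $\gamma=\min(1,k/2)$ and $\omega\le C\zeta^2$. It travels a further distance of at most $C\zeta^{2a}$. For small $\zeta$, no agent leaves the ball, and all converge to a common zero within $\zeta+C\zeta^{2a}$ of $U^\circ$. Since $U^\circ(U^\circ)^T=Z_\infty Z_\infty^T$, the lemma follows. ∎

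We can now state the main result.

**Theorem 5.1** (Weak coupling selects a minimum-norm solution). *Under Assumptions 2.1 and 2.2, there are $k_0,C,\beta>0$, depending only on $\phi$, with the following property. For every $k\in(0,k_0]$ and every $\alpha>0$, there is a deterministic $X^{(k)}\succeq0$ with*
$$\phi(X^{(k)})=0,\qquad\operatorname{tr}X^{(k)}\le\min_{X\succeq0,\ \phi(X)=0}\operatorname{tr}X+Ck^\beta,$$
*whose rank is at most that of some minimizer of $\phi+k\operatorname{tr}$ over the positive semidefinite cone.*

*Start (1) from independent $\mathcal N(0,\alpha^2/m)$ entries. For every $\varepsilon>0$, all sufficiently large $p$ and all $m\ge p^3$, with probability at least $1-2e^{-pd/2}$ the agents converge to a common global minimizer $U_\infty$ of $f$, and*
$$\|U_\infty U_\infty^T-X^{(k)}\|\le\varepsilon.$$

*Proof.* Take $X^{(k)}=Z_\infty Z_\infty^T$ and combine Lemmas 5.3 and 5.4. The rank bound follows from $\ker Y_*\subseteq\ker Z_\infty$ and Lemma 5.1. ∎

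*Remark 5.1.* Convexity was used only in Lemma 5.1. The theorem therefore holds for nonconvex analytic $\phi$, including deep networks with factorized layers, at every $k\le k_0$ for which explicit weight decay from $\alpha I$ converges to a global minimizer of $f_k$.

### 5.4 Specialization to low-rank recovery

**Corollary 5.1.** *Let $\mathcal A(M)=y$ be any consistent linear system for a matrix $M$. Run (1) on the two-layer network with loss $\|\mathcal A(AB^T)-y\|^2$, initialized as in Thm. 5.1. For every $\varepsilon>0$ there is $k_1>0$ such that the following holds for all $k\in(0,k_1]$ and $\alpha>0$. With probability tending to one as $p\to\infty$ with $m\ge p^3$, the agents synchronize and their limit $AB^T$ lies within $\varepsilon$ of*
$$\operatorname{argmin}\{\|M\|_*:\mathcal A(M)=y\}.$$

*Proof.* The least trace of a positive semidefinite matrix with off-diagonal block $M$ is $2\|M\|_*$. The off-diagonal block of $X^{(k)}$ therefore solves the system, and its nuclear norm is within $Ck^\beta$ of the minimum. By compactness, its distance to the set of minimizers tends to zero with $k$, uniformly in $\alpha$. ∎

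Every exact recovery theorem for nuclear norm minimization thus transfers to unregularized coupled training. A matrix of size $n\times n$ and rank $r$ is recovered to any accuracy, with high probability, from $O(nr)$ Gaussian measurements (Candès and Plan, 2011). If it is $\mu$-incoherent, $O(\mu nr\log^2n)$ random entries suffice (Chen, 2015). Neither sample size depends on the condition number or on $\alpha$.

With a shared initialization, (1) reduces to a single network for every $p$ and $k$. At large width and large $\alpha$, that network is in the kernel regime (Chizat et al., 2019). It then approaches the solution of least Frobenius norm, which in matrix completion sets every unobserved entry to zero.

### 5.5 The gain must be small

The next example, adapted from Li et al. (2021), shows that many independent agents are not enough by themselves.

**Proposition 5.1.** *Let $d=3$, $L\ge2$ and*
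$$\phi(X)=\tfrac12(X_{11}-X_{33}-1)^2+(X_{12}-L)^2.$$
*Then $\nu\le3L-1$. At gain $k=L$, for every $\alpha>0$, the agents reach a consensus with probability tending to one as $p\to\infty$ with $m\ge p^3$, and $\|U_\infty\|^2\to1+L^2$ in probability.*

*Proof.* The block diagonal matrix with $X_{11}=X_{12}=X_{22}=L$ and $X_{33}=L-1$ gives the bound on $\nu$. With $r_1=X_{11}-X_{33}-1$ and $r_2=X_{12}-L$,
$$S=G+kI=\begin{pmatrix}L+r_1&r_2&0\\r_2&L&0\\0&0&L-r_1\end{pmatrix}.$$
At $X=0$, the upper block has negative determinant. By (3), $0$ is not a minimizer of $f_k$, so $X_*=Y_*Y_*^T$ satisfies
$$\phi(X_*)+L\operatorname{tr}X_*<\phi(0)=L^2+\tfrac12.$$
If $(X_*)_{33}>0$, then (3) forces $r_1=L$. This gives $\operatorname{tr}X_*\ge L+1$, a contradiction. Since $S_{22}\neq0$, the upper block of $X_*$ is also singular. Thus $Y_*$ has rank one.

The matrices $Y$, $Y_p$ and $Z$ are block diagonal. By Lemma 5.2, $Z(s)=u(s)z^T$ for a fixed unit vector $z$ and some $u=(u_1,u_2,0)^T$. Equation (9) becomes
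$$\dot u_1=-r_1u_1-r_2u_2-wu_1,\qquad\dot u_2=-r_2u_1-wu_2.$$
By (11), $f(Z)\le f_k(Y_*)<f(0)$, so $u_1$ and $u_1u_2$ are bounded. The quantity $q=u_2^2-u_1^2$ obeys
$$\dot q=2(u_1^2-1)u_1^2-2wq.$$
When $q$ is large we have $|u_1|<1$, and hence $\dot q\le0$. So $Z$ is bounded.

Because $\int\|\dot Z\|^2<\infty$ and $w\to0$, $Z$ accumulates at a critical point of $f$ of the same form, with loss below $f(0)$. The only such points are $u=\pm(1,L,0)^T$, which are zeros of $f$. By Lemma 2.2, $Z$ converges to one of them. Lemma 5.4 completes the proof. ∎

For this loss, weak coupling gives trace at most $3L$, while strong coupling gives about $L^2$. The ratio is unbounded in $L$.

## 6 Conclusion

We have shown that in wide factorized models, arbitrarily weak coupling synchronizes independently initialized agents, and that the process of synchronizing acts as a regularizer. It supplies weight decay of total mass $\frac12\log p$ and then removes it. When the gain is small and the agents are numerous, the consensus has nearly minimal norm. This gives one mechanism for all three observations of Boffi and Slotine recalled in Sec. 1.

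The results have three limitations. Thm. 5.1 gives no rate in $p$, and its proof requires $t_p$ to exceed the time that weight decay needs to converge. It also concerns the noise-free flow, and so describes QSGD on finite time horizons as the learning rate tends to zero. Finally, it does not cover the convolutional ReLU networks used in the original experiments. For networks without a continuous orthogonal symmetry, Props. 3.2 and 4.1 address synchronization and the decay phase separately. Whether the final consensus of such networks retains a small norm remains open.
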